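\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Model Predictive Path Integral Control with Clipped Samples:
A Critical Dimension for Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact (infinite-sample) Model Predictive Path Integral (MPPI) control with Gaussian noise is preconditioned gradient descent when infeasible samples are rejected. A small step size then gives an $O(1/K)$ stationarity rate in every dimension. Many implementations instead clip the samples to the input bounds and average the clipped values. We determine how far the guarantee extends to this update, for the box $[-1,1]^m$ and a fixed covariance $\sigma^2I$. If $m\le\sqrt{2\pi}\,\sigma-\pi$, the rate holds for every continuous cost and every sufficiently small step size. If $\sigma\ge1$ and $m\ge\sqrt{2\pi}\,\sigma+c$, where $c$ is an absolute constant, there are a strictly convex quadratic cost and an open set of initial means from which no sequence of step sizes in $(0,1]$ approaches stationarity. For any $\sigma$ and large enough $m$, a strictly convex quadratic can make the leading coordinates of the unit-step iteration follow any given continuous self-map of a cube, with arbitrarily small error in each step after the first. In particular, the iteration can be chaotic. We give no bound on the condition numbers of these costs.
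\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} Predictive Path Integral (MPPI) control \cite{williams} improves a control sequence by perturbing it with Gaussian noise and averaging the results, with weights that decay exponentially in the cost. Fazlyab, Sharifi and Wang \cite{fsw} proved that the exact form of this update is a preconditioned gradient step on a free energy. For any continuous cost on a compact feasible set, a small enough step size therefore gives descent, summable squared residuals and an $O(1/K)$ stationarity rate. They also showed that the unit step is admissible when the covariance is large relative to the diameter of the feasible set.

Their analysis enforces constraints by giving infeasible samples zero weight. For input bounds this is wasteful, since the acceptance probability decays exponentially in the number of saturated inputs. A common alternative is to clip each sample to the bounds and average the clipped samples, as in the \texttt{pytorch\_mppi} library \cite{pytorch} and the released planner of \cite{tdmpc}. We isolate this one change and ask how much of the guarantee in \cite{fsw} survives it.

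\subsection{Contributions}
We study the exact iteration on the box $[-1,1]^m$ with covariance $\sigma^2I$, where $m$ is the number of inputs times the horizon.

\textit{First}, if $m\le\sqrt{2\pi}\,\sigma-\pi$, summability and the $O(1/K)$ rate hold for every continuous cost and an explicit range of small step sizes (Theorem~\ref{thm:positive}). The proof uses contraction of areas in place of a free energy.

\textit{Second}, for $\sigma\ge1$ this range of dimensions cannot be enlarged by more than an additive constant, even for strictly convex quadratic costs and adaptively chosen step sizes in $(0,1]$ (Theorem~\ref{thm:negative} and Corollary~\ref{cor:threshold}). For large $\sigma$, the failure occurs from all but an $O(1/\sigma)$ fraction of initial means, on instances that satisfy the diameter condition of \cite{fsw} by a wide margin.

\textit{Third}, for any $\sigma$ and large enough $m$, strictly convex quadratics make the leading coordinates of the update approximate any given continuous self-map of a cube, on a set that contains the range of the update (Theorem~\ref{thm:universal}). The unit-step iteration can thus be chaotic (Corollary~\ref{cor:chaos}).

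We know of no earlier convergence theorem or counterexample for the exact update that averages clipped samples.

\subsection{Related Work}
\subsubsection*{Convergence of MPPI}
The closest work is \cite{fsw}. Its sequel \cite{em} interprets MPPI as expectation--maximization, which gives unit-step descent for any covariance. The extension in \cite{em} to other sampling families uses a weighted maximum-likelihood step, which for clipped samples is not their average. Linear convergence on quadratic costs is proved in \cite{covo}, and semi-global convergence at low temperature, for a fixed cost with a unique minimizer, in \cite{fiedler}. Both use unclipped Gaussian samples.

\subsubsection*{Treatment of Input Bounds}
One can also saturate the input inside the dynamics and average the \emph{unclipped} samples \cite{williams}. This is Gaussian MPPI for a modified cost, and it remains a gradient method. The notes \cite[Sec.~11.3.5]{notes} warn that clipping alters the sampling distribution, while \cite{projection} averages projected inputs. In a different setting, \cite{eggroll} shows that low-rank evolution strategies can have a nonconservative mean field.

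\subsubsection*{Sources of the Techniques}
That contraction of areas rules out oscillation in differential equations goes back to Smith \cite{smith} and to Li and Muldowney \cite{li}. Theorem~\ref{thm:positive} is a quantitative discrete-time use of this idea. The penalty in Lemma~\ref{lem:realize} is the usual one-hot penalty of binary optimization \cite{lucas}, applied here to continuous variables. The planar map in Lemma~\ref{lem:planar} resembles mean-field Ising models with nonreciprocal coupling, which are known to oscillate \cite{collet}. Theorem~\ref{thm:universal} builds a Nadaraya--Watson smoother \cite{nadaraya} into the update.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_*$ for the sum of singular values. The vectors $e_a$ form the standard basis, and $\one$ is the all-ones vector. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\lambda_0:=\sqrt{2/\pi}$. For $v\in[-1,1]$, set $\chi(v)=v$ if $|v|=1$ and $\chi(v)=0$ otherwise. Both $\chi$ and $\tanh$ act on vectors coordinatewise.

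\section{MPPI with Clipped Samples}
\subsection{The Exact Update}
Let $C=[-1,1]^m$, let $f$ be a continuous cost on $C$, and put $w=e^{-f/\tau}$ for a fixed temperature $\tau>0$. Let $U$ be obtained from a sample of $\mathcal N(\mu,\sigma^2I)$ by clipping each coordinate to $[-1,1]$. The exact clipped update and its residual are
\begin{equation}\label{eq:M}
M(\mu):=\frac{\E[w(U)\,U]}{\E[w(U)]},\qquad V(\mu):=M(\mu)-\mu .
\end{equation}
For $\mu_0\in C$ and $\eta\in(0,1]$, the iteration
\begin{equation}\label{eq:iter}
\mu_{k+1}=S_\eta(\mu_k):=(1-\eta)\mu_k+\eta M(\mu_k)
\end{equation}
stays in $C$. Classical MPPI has $\eta=1$. Under rejection, the squared preconditioned gradient norm of \cite{fsw} equals $\tau\|V\|^2/\sigma^2$, so we measure stationarity by $\|V\|^2$.

\subsection{Score and Jacobian}
Let $\nu$ be Lebesgue measure on $(-1,1)$ plus unit atoms at $\pm1$. With respect to $\nu^{\otimes m}$, the vector $U$ has density $p_\mu(u)=\prod_ip_{\mu_i}(u_i)$, where
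\[
p_t(v)=\tfrac1\sigma\phi\big(\tfrac{v-t}{\sigma}\big)\ \ (|v|<1),
\qquad p_t(\pm1)=\Phi\big(\tfrac{\pm t-1}{\sigma}\big).
\]
Thus $M(\mu)$ is the mean of the tilted distribution $\rho_\mu\propto p_\mu w$, and $M$ is smooth. Write $s(t,v):=\partial_t\log p_t(v)$ for the score.

\begin{lemma}[Score and Jacobian Bounds]\label{lem:score}
For $t,v\in[-1,1]$ there is $\vartheta\in[0,1]$ such that
\begin{equation}\label{eq:score}
s(t,v)=\frac{\lambda_0}{\sigma}\chi(v)+\vartheta\,\frac{v-t}{\sigma^2}.
\end{equation}
Moreover, for every $\mu\in C$, the Jacobian of $M$ satisfies
\begin{equation}\label{eq:q}
\|\nabla M(\mu)\|_*\le q:=m\Big(\frac{\lambda_0}{\sigma}+\frac1{\sigma^2}\Big).
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Under rejection the score is $(v-t)/\sigma^2$, so averaging samples amounts to averaging scores. Clipping adds the first term of \eqref{eq:score}, which is not affine in $v$ and dominates when $\sigma$ is large.

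\section{Convergence Below the Critical Dimension}
By \eqref{eq:q}, the update contracts lengths when $q<1$ and areas when $q<2$. The weaker property is enough for stationarity.

\begin{theorem}\label{thm:positive}
Let $f$ be continuous and let $\{\mu_k\}$ follow \eqref{eq:iter} from any $\mu_0\in C$.
\begin{enumerate}
\item \textbf{Contraction:} if $q<1$, then for every $\eta\in(0,1]$ the iterates converge to the unique fixed point of $M$, with linear rate $1-\eta(1-q)$.
\item \textbf{Summability:} if $q<2$ and $0<\eta<(2-q)/7$, then
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\|V(\mu_k)\|^2\le\frac{40\,m}{\eta\,(2-q-7\eta)}.
\end{equation}
\item \textbf{Stationarity:} under the conditions of item 2, $V(\mu_k)\to0$, and $\min_{k<K}\|V(\mu_k)\|^2$ is at most $1/K$ times the right side of \eqref{eq:sum}.
\end{enumerate}
The condition $q<2$ holds whenever $m\le\sqrt{2\pi}\,\sigma-\pi$.
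\end{theorem}

\begin{proof}
If $m\le\sqrt{2\pi}\,\sigma-\pi$, expanding \eqref{eq:q} gives $q\le2-\pi/\sigma^2$. Item 1 holds because $M$ is $q$-Lipschitz on $C$, and item 3 follows from item 2. To prove item 2, put $\gamma=2-q$, $S=S_\eta$, $D=\operatorname{diam}C=2\sqrt m$ and $\mathcal E=\sum_{k<K}\|V(\mu_k)\|^2$. For a closed curve $\Gamma$ in $C$, let $\mathcal I(\Gamma)=\oint_\Gamma V^\top d\mu$. We bound this circulation from both sides on the closed polygon
\[
\Gamma:\quad\mu_0\to\mu_1\to\dots\to\mu_K\to\mu_0 .
\]

\emph{Step 1: lower bound.} On $C$, the field $V$ is $3$-Lipschitz and $\|V\|\le D$. The edge leaving $\mu_k$, for $k<K$, is the vector $\eta V(\mu_k)$, and the closing edge has length at most $D$. Hence
\begin{equation}\label{eq:lower}
\mathcal I(\Gamma)\ge\eta\big(1-\tfrac32\eta\big)\mathcal E-D^2 .
\end{equation}

\emph{Step 2: contraction of areas.} By a surface we mean a finite sum $H$ of smooth maps $[0,1]^2\to C$, and $|H|$ is its area counted with multiplicity. For $J=\nabla M(\mu)$ and vectors $a,b$,
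\[
|b^\top Ja-a^\top Jb|\le\|J\|_*\,\|ab^\top-ba^\top\| ,
\]
and the last factor is the area of the parallelogram spanned by $a$ and $b$. Stokes' theorem gives $|\mathcal I(\partial H)|\le2|H|$.

The sum of the two largest singular values is a matrix norm, so for $\nabla S$ it is at most $2(1-\eta)+\eta q=2-\eta\gamma$. Their product is then at most $(1-\eta\gamma/2)^2\le1-\eta\gamma/2$, and $S$ multiplies areas by at most this factor. (For $m=1$ all areas vanish.) Therefore
\[
|\mathcal I(S^j\partial H)|\le2(1-\eta\gamma/2)^j|H|,\qquad j\ge0 .
\]
Since $C$ is convex, $\Gamma$ bounds a surface, so $\mathcal I(S^j\Gamma)\to0$. If $H$ is a surface with boundary $S\Gamma-\Gamma$, telescoping gives
\begin{equation}\label{eq:upper}
\mathcal I(\Gamma)=-\sum_{j\ge0}\mathcal I(S^j\partial H)\le\frac{4|H|}{\eta\gamma}.
\end{equation}

\emph{Step 3: a small surface between $\Gamma$ and $S\Gamma$.} For an edge $[a,b]$ of $\Gamma$, let $a_t=(1-t)a+tb$. Join the curve $S(a_t)$ to its chord by the patch
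\[
(t,r)\mapsto rS(a_t)+(1-r)\big[(1-t)S(a)+tS(b)\big].
\]
Its $t$-derivative has norm at most $(1+\eta)\|b-a\|\le\frac32\|b-a\|$. Its $r$-derivative has norm
\[
\eta\|M(a_t)-(1-t)M(a)-tM(b)\|\le4\eta\,t(1-t)\|b-a\| .
\]
The patch therefore has area at most $\eta\|b-a\|^2$. Together, these patches have area at most $\eta^3\mathcal E+\eta D^2$, and they join $S\Gamma$ to the polygon $\mu_1\to\dots\to\mu_{K+1}\to\mu_1$.

That polygon differs from $\Gamma$ by the quadrilateral $\mu_0\to\mu_K\to\mu_{K+1}\to\mu_1\to\mu_0$. The quadrilateral bounds two triangles, each with a side of length at most $\eta D$, whose total area is at most $\eta D^2$. We obtain a surface with boundary $S\Gamma-\Gamma$ and $|H|\le\eta^3\mathcal E+2\eta D^2$.

Combining \eqref{eq:lower} and \eqref{eq:upper} yields
\[
\eta\big(\gamma-\tfrac32\gamma\eta-4\eta\big)\mathcal E\le(8+\gamma)D^2 .
\]
Since $\gamma\le2$, this implies $\eta(\gamma-7\eta)\mathcal E\le40m$ for every $K$.
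\end{proof}

\section{Failure Above the Critical Dimension}
Call a compact set $\mathcal W\subseteq C$ a \emph{trap} if it has nonempty interior, contains no fixed point of $M$, and satisfies $S_\eta(\mathcal W)\subseteq\mathcal W$ for every $\eta\in(0,1]$. If $\mu_0$ lies in a trap, then
\[
\inf_k\|V(\mu_k)\|\ge\min_{\mathcal W}\|V\|>0
\]
for every sequence of step sizes in $(0,1]$. No continuous function can then play the role of the free energy either, because a step from its minimizer over $\mathcal W$ moves the mean without decreasing the function.

\subsection{Quadratic Costs with a Prescribed Tilt}
The clipped distribution has atoms at the vertices of the box. A stiff convex penalty on a linear equation can therefore act as an integrality constraint.

\begin{lemma}[Realization]\label{lem:realize}
Let $v^1,\dots,v^A\in[-1,1]^{m-A}$ and $c_1,\dots,c_A>0$. Put $u^a=(v^a,\,2e_a-\one)\in C$ and
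\[
M_*(\mu)=\sum_a\omega_a(\mu)u^a,\qquad
\omega_a(\mu)=\frac{c_a\,p_\mu(u^a)}{\sum_bc_b\,p_\mu(u^b)} .
\]
For every $\delta>0$, there is a strictly convex quadratic $f$ whose update satisfies $\|M(\mu)-M_*(\mu)\|_\infty\le\delta$ for all $\mu\in C$.
\end{lemma}

\begin{proof}
Write $u=(v,2y-\one)$ with $y\in[0,1]^A$. For $\kappa,\beta>0$, take
\begin{equation}\label{eq:cost}
\frac{f}{\tau}=\kappa(\one^\top y-1)^2+\beta\Big\|v-\sum_ay_av^a\Big\|^2+\|y\|^2+t^\top y .
\end{equation}
The two middle terms make $f$ strictly convex. Let $\nu_\beta^a$ be the probability measure with density $e^{-\beta\|v-v^a\|^2}/Z_a$ with respect to $\nu^{\otimes(m-A)}$, and set $t_a=\log(Z_a/c_a)$.

Fix $\beta$ and let $\kappa\to\infty$. By Fubini's theorem, the points of the hyperplane $\one^\top y=1$ with some $y_a\in(0,1)$ form a null set. Its other points in $[0,1]^A$ are $e_1,\dots,e_A$. By dominated convergence, $w\,\nu^{\otimes m}$ tends in total variation to
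\[
e^{-1}\sum_ac_a\,\nu_\beta^a\otimes\delta_{2e_a-\one} .
\]
Since $p_\mu(u)$ is bounded above and away from zero on $C\times C$, the map $M$ tends uniformly to the update $M_\beta$ defined by this measure.

Now let $\beta\to\infty$ and consider $v\sim\nu^a_\beta$. If $|v^a_i|=1$, the atom at $v_i^a$ has unnormalized mass $1$ and the rest has mass $O(\beta^{-1/2})$, so $v_i=v^a_i$ with probability tending to one. If $|v_i^a|<1$, each neighborhood of $v_i^a$ has mass of order $\beta^{-1/2}$ and its complement has exponentially small mass, so $v_i\to v_i^a$ in probability. The one-dimensional densities are continuous on $(-1,1)$, uniformly in the mean. Hence
\[
\sup_{\mu\in C}|p_\mu(v,2e_a-\one)-p_\mu(u^a)|\to0
\]
in probability, and $M_\beta\to M_*$ uniformly by bounded convergence. It remains to choose $\beta$ and then $\kappa$ large.
\end{proof}

We call the last $A$ coordinates the \emph{selectors}. We will fix a reference point $\bar\mu\in C$ and weights $\bar c_a>0$, and take $c_a=\bar c_a/p_{\bar\mu}(u^a)$. Then
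\begin{equation}\label{eq:logit}
\omega_a(\mu)\propto\bar c_a\,e^{\ell_a},\qquad
\ell_a=\sum_{i=1}^m\int_{\bar\mu_i}^{\mu_i}s(t,u^a_i)\,dt .
\end{equation}

\subsection{A Planar Map with a Single, Repelling Fixed Point}
Let $R$ be the counterclockwise rotation of the plane by a right angle. For $0<\alpha\le1/9$, put $g=1+9\alpha$ and $\varepsilon=16\alpha/g$. Let $z^1,\dots,z^8$ be the four corners $(\pm1,\pm1)$, each with weight $\bar c_a=(1-\varepsilon)/4$, and the four edge points $R^j(1,\frac12)^\top$, each with weight $\bar c_a=\varepsilon/4$. Define a self-map of $[-1,1]^2$ by
\begin{equation}\label{eq:G}
G(x)=\frac{\sum_a\bar c_a\,e^{g\chi(z^a)^\top x}\,z^a}{\sum_a\bar c_a\,e^{g\chi(z^a)^\top x}} .
\end{equation}
At an edge point, $z^a$ is not parallel to $\chi(z^a)$. This produces a rotation.

\begin{lemma}\label{lem:planar}
There is $\alpha_0\in(0,1/9]$ such that, for $0<\alpha\le\alpha_0$ and $x\in[-1,1]^2$,
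\begin{enumerate}
\item[(i)] $\|G(x)-x\|\ge\frac\alpha2\|x\|$;
\item[(ii)] $x^\top G(x)\ge\frac12\|x\|^2$;
\item[(iii)] $x^\top G(x)\ge(1+\frac\alpha2)\|x\|^2$ if $\|x\|^2\le\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Counterexample}
By \eqref{eq:score}, a block of $L$ equal coordinates has gain close to $\lambda_0L/\sigma$. The map $G$ needs two blocks of gain just above one, that is, about $2\sigma/\lambda_0=\sqrt{2\pi}\,\sigma$ coordinates.

\begin{theorem}\label{thm:negative}
There are absolute constants $c_1$ and $\sigma_1$ with the following property. If $\sigma\ge\sigma_1$ and $m\ge\sqrt{2\pi}\,\sigma+c_1$, then some strictly convex quadratic cost has a trap $\mathcal W$ with
\[
\operatorname{vol}(\mathcal W)\ge(1-c_1/\sigma)\operatorname{vol}(C).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} Put $\zeta=51/\sigma$ and
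\[
L=\Big\lceil\frac{(1+189\zeta)\sigma}{\lambda_0}\Big\rceil,\qquad
g=\frac{\lambda_0L}{\sigma},\qquad\alpha=\frac{g-1}{9}.
\]
Then $21\zeta\le\alpha\le22\zeta$ and $2L+8\le\sqrt{2\pi}\,\sigma+O(1)$. We choose $c_1$ so that $m\ge2L+8$, and $\sigma_1\ge72$ so that $\alpha\le\alpha_0$. In particular, $\zeta\le1$, $g\le2$ and $L\le3\sigma$.

In Lemma~\ref{lem:realize}, take $A=8$ and $v^a=(z_1^a\one_L,\,z_2^a\one_L,\,0)$, where the zeros fill the unused coordinates. Use the weights $\bar c_a$ of \eqref{eq:G}, the reference point $\bar\mu=\sum_a\bar c_au^a$ and the accuracy $\delta=\zeta^2$. Note that $\bar\mu$ vanishes on both blocks. Let $x=X\mu\in[-1,1]^2$ be the pair of block averages of $\mu$, and let $d=d(\mu)=\|\mu-\bar\mu\|_\infty\le2$. Define
\[
W(\mu)=\|x\|-2\zeta d,\qquad\mathcal W=\{\mu\in C:W(\mu)\ge\zeta\}.
\]

\emph{Step 2: comparison with $G$.} The unused coordinates add the same amount to every $\ell_a$ in \eqref{eq:logit}, so we drop them. By \eqref{eq:score}, the blocks contribute $g\chi(z^a)^\top x$ with an error of at most $4Ld/\sigma^2\le12d/\sigma$. Since $|s|\le3/\sigma$, the selectors contribute at most $24d/\sigma$. Thus
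\[
|\ell_a-g\chi(z^a)^\top x|\le36\,d/\sigma .
\]
The map $\ell\mapsto\omega$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Indeed, its derivative along $h$ has $1$-norm $\E_\omega|h-\E_\omega h|\le\|h\|_\infty$. Comparing $\omega$ first with the weights in \eqref{eq:G} and then with $\bar c$ gives
\[
\|XM_*(\mu)-G(x)\|\le\zeta d,\qquad d(M_*(\mu))\le3\|x\|+d/2 .
\]
On $\mathcal W$ we have $\delta\le\zeta\|x\|$, and so
\begin{align}
\|XM(\mu)-G(x)\|&\le\zeta d+2\zeta\|x\|,\label{eq:errx}\\
d(M(\mu))&\le4\|x\|+d/2.\label{eq:errd}
\end{align}

\emph{Step 3: no fixed point.} Suppose $M(\mu)=\mu\in\mathcal W$. Then \eqref{eq:errd} gives $d\le8\|x\|$, and \eqref{eq:errx} gives $\|G(x)-x\|\le10\zeta\|x\|$. Since $x\ne0$ and $\alpha\ge21\zeta$, this contradicts Lemma~\ref{lem:planar}(i).

\emph{Step 4: invariance.} Let $\mu\in\mathcal W$, $\mu^+=S_\eta(\mu)$ and $x^+=X\mu^+$. We use $\|x^+\|\ge x^\top x^+/\|x\|$. If $\|x\|^2\le\alpha$, then Lemma~\ref{lem:planar}(iii), \eqref{eq:errx}, \eqref{eq:errd} and the convexity of $d(\cdot)$ give
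\begin{align*}
\|x^+\|&\ge\|x\|+\eta\big(\tfrac\alpha2\|x\|-\zeta d-2\zeta\|x\|\big),\\
d(\mu^+)&\le d+\eta\big(4\|x\|-d/2\big).
\end{align*}
Hence $W(\mu^+)-W(\mu)\ge\eta(\frac\alpha2-10\zeta)\|x\|\ge0$. If $\|x\|^2>\alpha$, note that the right side of \eqref{eq:errx} is at most $5\zeta$. Lemma~\ref{lem:planar}(ii) then gives $\|x^+\|\ge\frac12\sqrt\alpha-5\zeta$, so $W(\mu^+)\ge\frac\alpha2-9\zeta\ge\zeta$.

\emph{Step 5: volume.} The compact set $\mathcal W$ contains every $\mu\in C$ with $\|x\|\ge5\zeta$, so its interior is nonempty. For $\mu$ uniform on $C$, the two block averages are independent and log-concave, with variance $1/(3L)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation \cite[Lemma~5.5]{lovasz}. The event $\|x\|<5\zeta$ therefore has probability at most $3L\cdot\pi(5\zeta)^2=O(1/\sigma)$. Enlarging $c_1$ completes the proof.
\end{proof}

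\subsubsection*{Implication for the Covariance Design Rule}
On $[-1,1]^m$, the unit-step condition of \cite{fsw} reads $m<3\sigma^2$, so it asks for $\sigma$ of order $\sqrt m$. With clipping, a guarantee for all costs requires $\sigma$ of order $m$. The contrast is clearest just above the critical dimension. There the update with rejection has Jacobian $\operatorname{Cov}(u)/\sigma^2$, of norm at most $m/\sigma^2=O(1/m)$ for every cost, while the clipped update can have a trap.

\begin{remark}[Linear-Quadratic Form]
The cost in Theorem~\ref{thm:negative} comes from a time-varying problem with affine dynamics, three states and one bounded input. Place the selectors in the first eight time steps. Let the state accumulate $\sum_ay_a(1,z^a)\in\R^3$ during those steps and stay constant afterwards. Then \eqref{eq:cost} is a sum of convex quadratic stage costs and a convex quadratic terminal cost.
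\end{remark}

\begin{remark}[Scope]
We have not optimized $c_1$ and $\sigma_1$, and the proof gives large values. The weights $\kappa$ and $\beta$ in \eqref{eq:cost} are also large, and the expectations in \eqref{eq:M} are carried by very rare samples. The examples limit what can be proved about the exact iteration, which is the object analyzed in \cite{fsw}. They do not predict behavior at practical sample sizes.
\end{remark}

\section{Arbitrary Dynamics in Higher Dimension}
With more coordinates, the construction works at any noise level, and $G$ can be replaced by any continuous self-map of a cube. In this section, $Q=[-1,1]^n$ and $X\mu$ denotes the first $n$ coordinates of $\mu$. These can be taken to be the input that is applied to the plant.

\begin{theorem}\label{thm:universal}
Let $\Psi:Q\to Q$ be continuous and let $\delta,\sigma_0>0$. There is $m_0=m_0(\Psi,\delta,\sigma_0)$ such that, whenever $\sigma\ge\sigma_0$ and $m\ge m_0\sigma$, there are a strictly convex quadratic cost and a compact convex set $\mathcal K\subseteq C$ with nonempty interior for which $M(C)\subseteq\mathcal K$, $X\mathcal K=Q$, and
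\begin{equation}\label{eq:simulate}
\|XM(\mu)-\Psi(X\mu)\|\le\delta\qquad\text{for all }\mu\in\mathcal K .
\end{equation}
In particular, from every $\mu_0\in C$, the unit-step iterates satisfy $\|X\mu_{k+1}-\Psi(X\mu_k)\|\le\delta$ for all $k\ge1$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}\label{cor:chaos}
For every $\sigma_0>0$, there is $m_1$ such that the following hold whenever $\sigma\ge\sigma_0$ and $m\ge m_1\sigma$.
\begin{enumerate}
\item \textbf{Trap:} some strictly convex quadratic cost has a trap.
\item \textbf{Chaos:} for some strictly convex quadratic cost and every sequence of signs $\varsigma_k\in\{\pm1\}$, there is $\mu_0\in C$ whose unit-step iterates satisfy $\varsigma_k(\mu_k)_1\ge\frac14$ for all $k\ge0$. Hence $M$ has topological entropy at least $\log2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, apply Theorem~\ref{thm:universal} to $\Psi=G$, with $\alpha=\alpha_0$, $r=\sqrt\alpha/4$ and $\delta=\alpha r/4$. Let $\mathcal W=\{\mu\in\mathcal K:\|X\mu\|\ge r\}$. This set has nonempty interior, because $\mathcal K$ is a convex body with $X\mathcal K=Q$. It has no fixed point, by \eqref{eq:simulate} and Lemma~\ref{lem:planar}(i). Each $S_\eta$ preserves $\mathcal K$ by convexity. For $\mu\in\mathcal W$, write $x=X\mu$ and $x^+=XS_\eta(\mu)$. If $\|x\|\le4r$, Lemma~\ref{lem:planar}(iii) gives $\|x^+\|\ge\|x\|+\eta(\alpha r/2-\delta)\ge r$. Otherwise Lemma~\ref{lem:planar}(ii) gives $\|x^+\|\ge2r-\delta\ge r$.

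For item 2, take $n=1$, $\Psi(x)=\sin2\pi x$ and $\delta=\frac14$. Call a path in $\mathcal K$ \emph{wide} if its first coordinate takes every value in $[-\frac34,\frac34]$. A wide path exists because $\mathcal K$ is convex and $X\mathcal K=Q$. For either sign $\varsigma$, a wide path has a subpath on which $\varsigma X\mu$ stays in $[\frac14,\frac34]$ and joins the two endpoints. At these endpoints $\Psi$ takes the values $1$ and $-1$, so by \eqref{eq:simulate} the image of the subpath under $M$ is wide. Repeating this with $\varsigma_0,\varsigma_1,\dots$ gives nested compact parameter intervals of the original path. Any common point yields the required $\mu_0$.
\end{proof}

\begin{corollary}[Critical Dimension]\label{cor:threshold}
There is an absolute constant $c$ such that the following hold for every $\sigma\ge1$. If $m\le\sqrt{2\pi}\,\sigma-\pi$, some step size gives $V(\mu_k)\to0$ for every continuous cost and every $\mu_0\in C$. If $m\ge\sqrt{2\pi}\,\sigma+c$, some strictly convex quadratic cost has a trap.
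\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:positive}. For the second, use Theorem~\ref{thm:negative} when $\sigma\ge\sigma_1$, and Corollary~\ref{cor:chaos} with $\sigma_0=1$ otherwise. The constant $c=\max\{c_1,m_1\sigma_1\}$ covers both cases.
\end{proof}

\section{Conclusion}
For exact MPPI on $[-1,1]^m$ with covariance $\sigma^2I$ and $\sigma\ge1$, the small-step stationarity guarantee survives the averaging of clipped samples up to dimension $\sqrt{2\pi}\,\sigma+O(1)$ and no further. Restricting the cost to strictly convex quadratics does not move this threshold. Rejecting infeasible samples, or clipping only inside the rollout, keeps the gradient structure.

Two questions remain open. For the unit step alone, our bounds leave a factor of two, since convergence is proved for $q<1$ and failure from $q=2+O(1/\sigma)$ on. We also do not know whether traps exist for well-conditioned quadratics.

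\appendix[Proofs]

\textbf{Proof of Lemma~\ref{lem:score}:}
For $|v|<1$, \eqref{eq:score} holds with $\vartheta=1$. Let $\lambda(z)=\phi(z)/\Phi(-z)$, so that $\lambda(0)=\lambda_0$ and
\[
s(t,\pm1)=\pm\tfrac1\sigma\lambda\big(\tfrac{1\mp t}{\sigma}\big).
\]
A standard normal variable conditioned to exceed $z$ has mean $\lambda(z)>z$ and variance $1-\lambda'(z)>0$, where $\lambda'=\lambda(\lambda-z)$. Thus $0<\lambda'<1$, and the mean value theorem gives \eqref{eq:score} for $v=\pm1$.

Let $\mathbf s$ be the vector with entries $s(\mu_i,u_i)$. Differentiating the mean of $\rho_\mu$ gives
\[
\nabla M(\mu)=\E\big[(u-\E u)(\mathbf s-\E\mathbf s)^\top\big],
\]
with expectations under $\rho_\mu$. By \eqref{eq:score}, $\mathbf s_i$ lies between $-\lambda_0/\sigma-(1+\mu_i)/\sigma^2$ and $\lambda_0/\sigma+(1-\mu_i)/\sigma^2$. This interval has length $2q/m$, so $\operatorname{Var}(\mathbf s_i)\le q^2/m^2$. Also $\operatorname{Var}(u_i)\le1$. Since $\|ab^\top\|_*=\|a\|\|b\|$, the Cauchy--Schwarz inequality gives $\|\nabla M(\mu)\|_*\le\sqrt m\cdot q/\sqrt m=q$. \hfill$\square$

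\medskip
\textbf{Proof of Lemma~\ref{lem:planar}:}
The map $G$ is odd in $x$ and jointly smooth in $(\alpha,x)$ up to $\alpha=0$, where it equals $\tanh x$. The edge points are $(I+\frac12R)R^je_1$, and $\chi$ maps them to $R^je_1$. Hence
\begin{align*}
\nabla G(0)&=g\sum_a\bar c_az^a\chi(z^a)^\top\\
&=g\big[(1-\varepsilon)I+\tfrac\varepsilon2(I+\tfrac12R)\big]=(1+\alpha)I+4\alpha R .
\end{align*}
The function $(G(x)-\tanh x)/\alpha$ is smooth up to $\alpha=0$ and odd in $x$. With $h(x)=x-\tanh x$, Taylor's theorem gives
\begin{equation}\label{eq:expand}
G(x)-x=-h(x)+\alpha(I+4R)x+O(\alpha\|x\|^3),
\end{equation}
uniformly for $\alpha\le1/9$ and $x\in[-1,1]^2$. For $|t|\le1$ we have $t^4/5\le t(t-\tanh t)\le t^4/3$. Therefore
\[
\tfrac1{10}\|x\|^4\le x^\top h(x)\le\tfrac13\min\{\|x\|^2,\|x\|^4\}.
\]
Taking the inner product of \eqref{eq:expand} with $x$ proves (ii) and (iii) for small $\alpha$.

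For (i), note that $h$ applies the same odd increasing function to both coordinates. So $x$ and $h(x)$ lie in a common closed sector of angle $\pi/4$, and $|(Rx)^\top h(x)|\le x^\top h(x)$. By \eqref{eq:expand},
\[
(Rx-2x)^\top(G(x)-x)\ge2\alpha\|x\|^2+\big(\tfrac1{10}-O(\alpha)\big)\|x\|^4 .
\]
Since $\|Rx-2x\|=\sqrt5\,\|x\|$, (i) follows for small $\alpha$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:universal}:}
\emph{Step 1: construction.} Choose $r>0$ such that $\|x-x'\|\le2r$ implies $\|\Psi(x)-\Psi(x')\|\le\delta/4$, and let $\mathcal Z\subset Q$ be a finite $r$-net. The parameters $\Lambda$, $B$ and $L$ are fixed below, in this order.

Each index $a$ receives a pair $(x^a,y^a)\in Q\times Q$. For every $z\in\mathcal Z$, there are $B$ \emph{regular} indices with the pair $(z,\Psi(z))$. There are also $2^n$ \emph{special} indices, with $x^a=0$ and with $y^a$ running over the vertices of $Q$. Thus $A=B|\mathcal Z|+2^n$. Put
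\[
d_{aa}=0,\qquad d_{ab}=1+\|x^a-y^b\|^2\quad(a\ne b),
\]
so that $d_{ab}\le\bar d:=1+4n$. Let $\varepsilon=\Lambda\sigma/(\lambda_0L)$. The vector $v^b$ consists of $y^b$, then $A$ blocks of length $L$, then zeros. Every entry of its $a$th block equals $-1+\varepsilon d_{ab}$. We require
\begin{equation}\label{eq:L}
L\ge\Lambda\bar d\,\sigma/\lambda_0,\qquad L\ge A(\Lambda\bar d/\lambda_0)^2 .
\end{equation}
The first condition gives $\varepsilon\bar d\le1$. So $\chi(u^a)$ equals $-1$ on block $a$ and $0$ on the other blocks. In \eqref{eq:logit}, take $\bar\mu=-\one$ and $\bar c_a=1$.

\emph{Step 2: the weights.} Let $\Delta$ be the convex hull of the $u^b$. The special indices ensure $X\Delta=Q$. Take $\mu=\sum_b\theta_bu^b\in\Delta$, where $\theta$ is a probability vector, and let $x=X\mu=\sum_b\theta_by^b$. On block $a$, the entries of $\mu$ equal $-1+\varepsilon h_a$, where
\begin{align*}
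h_a=\sum_b\theta_bd_{ab}={}&\|x^a-x\|^2-\theta_a\big(1+\|x^a-y^a\|^2\big)\\
&+1+\sum_b\theta_b\|y^b-x\|^2 .
\end{align*}
The second line does not depend on $a$.

By \eqref{eq:score}, the blocks contribute $-\Lambda h_a$ to $\ell_a$, with an error of at most $AL(\varepsilon\bar d)^2/\sigma^2$. This error is at most $1$ by \eqref{eq:L}. Let $\bar s=\lambda_0/\sigma_0+2/\sigma_0^2$, which bounds $|s|$. The first $n$ coordinates contribute at most $2n\bar s$ in absolute value. The selectors of $u^a$ differ from $-\one$ in one coordinate, so they contribute a term independent of $a$ and an error of at most $4\bar s$. The zero coordinates contribute a term independent of $a$. With $E=1+(2n+4)\bar s$, it follows that
\begin{gather*}
\omega_a(\mu)\propto\exp\big(-\Lambda\|x^a-x\|^2+\varrho_a\big),\\
-E\le\varrho_a\le E+\Lambda\bar d\,\theta_a .
\end{gather*}

\emph{Step 3: concentration.} Some point of $\mathcal Z$ is within $r$ of $x$, so these unnormalized weights sum to at least $Be^{-\Lambda r^2-E}$. Call $a$ \emph{heavy} if $\Lambda\bar d\,\theta_a>1$. At most $\Lambda\bar d+2^n$ indices are heavy or special, and each has unnormalized weight at most $e^{E+\Lambda\bar d}$. Any other index with $\|x^a-x\|>2r$ has unnormalized weight at most $e^{E+1-4\Lambda r^2}$. The total normalized weight of these two groups is at most
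\[
|\mathcal Z|\,e^{2E+1-3\Lambda r^2}+\frac{\Lambda\bar d+2^n}{B}\,e^{2E+\Lambda(\bar d+r^2)} .
\]
Choose $\Lambda$ and then $B$ to make this at most $\delta/(8\sqrt n)$. Every remaining index has $\|y^a-\Psi(x)\|\le\delta/4$, and $Q$ has diameter $2\sqrt n$. Therefore
\begin{equation}\label{eq:half}
\|XM_*(\mu)-\Psi(X\mu)\|\le\delta/2\qquad(\mu\in\Delta).
\end{equation}
The numbers $\Lambda$, $B$ and $A$ depend only on $\Psi$, $\delta$ and $\sigma_0$. With the least integer $L$ satisfying \eqref{eq:L}, the construction uses $n+AL+A\le m_0\sigma$ coordinates, for a suitable $m_0$ and all $\sigma\ge\sigma_0$.

\emph{Step 4: the quadratic cost.} Let $\mathcal K$ be the set of points of $C$ within distance $\delta'$ of $\Delta$ in the norm $\|\cdot\|_\infty$. It is a convex body with $X\mathcal K=Q$. By uniform continuity, we can choose $0<\delta'\le\delta/(4\sqrt n)$ so that \eqref{eq:half} holds on $\mathcal K$ with $3\delta/4$ in place of $\delta/2$. Apply Lemma~\ref{lem:realize} with accuracy $\delta'$. Since $M_*(C)\subseteq\Delta$, we get $M(C)\subseteq\mathcal K$, and \eqref{eq:simulate} follows. \hfill$\square$

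\end{document}
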